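# Nearly sharp iteration bounds for Interior Point methods applied to Image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anisotropic total variation denoising of an $N\times N$ image is a monotone linear complementarity problem. Classical path-following methods divide its barrier parameter $\mu$ by $2^L$ in $O(NL)$ iterations. We prove that a second-order predictor-corrector method needs only $O(N\sqrt{L\log N}+L)$ iterations on every image, from a feasible, centred start with polynomially bounded $\mu$. Strict complementarity is not required.

Conversely, fix a two-sided neighbourhood of the central path, and allow residuals of order $\mu$. For $N$ and $L$ larger than suitable constants, there is an image on which every polygonal trajectory in this neighbourhood needs $\Omega(N\sqrt L+L)$ segments to go from $\mu=N^{-8}$ to $2^{-L}N^{-8}$.

On graphs of degree at most four with $n$ arcs, the upper bound reads $O(\sqrt{nL\log n}+L)$. Over that class it is sharp, logarithm included, when $n^{\varepsilon}\le L\le n^{1-\varepsilon}$.

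**Key-words:** interior points, predictor-corrector methods, image denoising, total variation, central path, lower bounds

## 1 Introduction

Let $z$ be a noisy image on a grid of $m=N\times N$ pixels, regarded as a graph $(V,E)$. Anisotropic total variation denoising replaces $z$ by the solution $x^*$ of

$$\min_{x\in\mathbb R^m}\ \frac12\|x-z\|^2+\sum_{\{v,w\}\in E}|x_v-x_w|. \tag{1}$$

Any positive regularization weight reduces to this case by rescaling the gray levels. Split each edge into two opposite arcs $vw$ and $wv$, and let $n=4N(N-1)$ be the number of arcs. An image $x$ solves (1) exactly when there are $y,s\in\mathbb R^n_+$ with $y_is_i=0$ for all arcs $i$ and

$$y_{vw}-y_{wv}=x_w-x_v,\qquad s_{vw}+s_{wv}=2,\qquad x_v=z_v+\frac12\sum_{w\sim v}(s_{wv}-s_{vw}). \tag{2}$$

Pola and Sagastizábal [10] solve this complementarity problem with an infeasible predictor-corrector method, (PCIP), which keeps the products $y_is_i$ within constant factors of a parameter $\mu$. They use the grid to make each iteration cheap, but their iteration bound comes from the general theory. So does the classical bound of $O(\sqrt n\,L)$ iterations for dividing $\mu$ by $2^L$, see [6].

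We ask what the structure does to the *number* of iterations: how many does the worst $N\times N$ image require? For trajectories in the neighbourhoods of [10], the answer is $N\sqrt L+L$, up to a factor $\sqrt{\log N}$.

- **The factor $L$ can be improved.** From a feasible, centred start with polynomially bounded $\mu$, a second-order method takes $O(\sqrt{nL\min\{L,\log n\}}+L)$ iterations (Theorem 9).
- **The factor $\sqrt n$ cannot.** For large enough $N$ and $L$, and in the range $\mu\le N^{-8}$, some images require $\Omega(\sqrt{nL}+L)$ steps, whatever the search directions (Theorem 11). This covers (PCIP) when its initial residuals are $O(\mu_0)$.
- **The logarithm is necessary on graphs of bounded degree**, for $n^\varepsilon\le L\le n^{1-\varepsilon}$ (Theorem 12). On the grid itself we do not know whether it is necessary.

The earlier lower bounds known to us use specially designed constraint matrices. Todd and Ye [14] proved that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky [5] forced nearly $\sqrt n$ turns of the central path by adding redundant constraints. Allamigeon et al. [1] obtained exponentially many segments for very large $L$. In Theorem 11 the matrix is that of the grid, only $z$ is chosen, and a constant value of $L$ already costs $\Omega(\sqrt n)$ steps.

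As for upper bounds, Vladu [16] obtained $\widetilde O(n^{1/3})$ iterations for quadratic programs with an M-matrix and nonnegativity constraints. The reduced Newton matrix in [10, §5] is also an M-matrix, but Theorem 11 excludes such a bound here. For linear programs, bounds independent of $L$ are given in [15, 2]. We know of no earlier bound of order $\sqrt L$ for (1). Our results concern the standard central path only. Problem (1) can also be solved by flow algorithms [3, 4], to which the lower bounds do not apply.

Several tools are borrowed. The predictor-corrector scheme is that of [8], and the expansion in $\sqrt\mu$ comes from [12, 13]. Counting iterations by an integral along the path goes back to [11], sorting variables by size to [15], and amortized analyses appear in [7, 16]. The main new ingredients are Lemma 5, which uses the level sets of $x^*$, and the images of Section 5.

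Section 2 describes the algorithm. Section 3 measures how much the central path can vary, and Section 4 converts this into an iteration count. The lower bounds are in Section 5.

Operations on vectors are componentwise. We write $e$ for the vector of ones, $1_S$ for the indicator of $S$, and $r_+=\max\{r,0\}$. Norms without a subscript are Euclidean, as are $O(\cdot)$ estimates of vectors. The letters $C,c$ denote positive constants that may change from line to line. In Sections 2–4 these constants are absolute, and $(V,E)$ is any graph with degrees between 1 and 4. In particular $m\le n$.

## 2 A second-order predictor corrector algorithm

**Definition 1**

– A point $(x,y,s)$ is *feasible* if it satisfies (2) and $y,s\ge0$. A feasible point is *centred* at $\mu>0$ if $\|ys/\mu-e\|\le1/8$.

– For $\nu\in(0,1)$ and $\beta\ge0$, the neighbourhood $\mathcal N_\nu^\beta$ consists of the points $(x,y,s,\mu)$ such that $y,s>0$,
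$$\nu\mu e\le ys\le\nu^{-1}\mu e,$$
and each equation in (2) holds up to an error of at most $\beta\mu$.

– A *trajectory* is a polygonal line in $\mathcal N_\nu^\beta$ along which $\mu$ does not increase. □

As implemented in [10, §5], (PCIP) produces a trajectory with two segments per iteration. Here $\beta$ is the largest initial residual in (2) divided by $\mu_0$. The corrector segment stays in the neighbourhood by the proof of [10, Lemma 2]. The predictor segment does so because each $y_is_i/\mu$ is monotone along it, by [10, (14)].

Let $\mathcal V$ be the $n$-dimensional space of pairs $(d_y,d_s)$ solving the homogeneous version of (2). Thus $d_s$ is a flow, that is, an antisymmetric function on arcs, and $d_x$ is its net inflow. Summation by parts gives, for any two elements of $\mathcal V$,

$$d_y^Td_s'=d_x^Td_x'=d_s^Td_y'. \tag{3}$$

Given $y,s>0$ and $\mu$, put $\pi=ys/\mu$ and $\mathcal W=\{(p,q):(yp,sq)\in\mathcal V\}$. By (3), $\sum\pi_ip_iq_i\ge0$ on $\mathcal W$, so

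$$\sum_i\pi_i(p_i^2+q_i^2)\le\sum_i\pi_i(p_i+q_i)^2. \tag{4}$$

Hence for each $f\in\mathbb R^n$ there is a unique $(p,q)\in\mathcal W$ with $p+q=f$. We call it $\operatorname{Newt}(f)$. Computing it means solving one Newton system.

**Second-Order Predictor-Corrector algorithm (SOPC)**

STEP 0 Take a point centred at $\mu=\mu_0$.

STEP 1 **(prediction)** Compute
$$(p^1,q^1)=\operatorname{Newt}(2e),\qquad (p^2,q^2)=\operatorname{Newt}(e-p^1q^1),$$
where the superscripts are labels.

STEP 2 **(stepsize)** Set $\theta=1/(4\Gamma)$, with
$$\Gamma=\max\left\{\|(p^1,q^1)\|_\infty,\ \|(p^2,q^2)\|_\infty^{1/2},\ \|p^1q^2+p^2q^1\|^{1/3},\ \|p^2q^2\|^{1/4}\right\}.$$
Multiply $y$ by $e-\theta p^1+\theta^2p^2$, $s$ by $e-\theta q^1+\theta^2q^2$, and $\mu$ by $(1-\theta)^2$.

STEP 3 **(correction)** At the new point compute $(p,q)=\operatorname{Newt}(e/\pi-e)$. Multiply $y$ by $e+p$ and $s$ by $e+q$, and return to STEP 1. □

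The image $x$ is recovered from (2). For $z\ne0$, an explicit centred start is
$$x=z,\qquad s=e,\qquad y_{vw}=\mu_0+\tfrac12(z_w-z_v),\qquad \mu_0=8\sqrt n\,\|z\|_\infty .$$

**Lemma 2** *Every iteration of (SOPC) ends at a centred point and has $1\le\Gamma\le C\sqrt n$. The successive points, joined by segments, form a trajectory in $\mathcal N^0_{1/4}$.*

*Proof.* Since $p^1+q^1=2e$, we have $\Gamma\ge1$. By (4), $\|(p^1,q^1)\|\le C\sqrt n$, and then $\|(p^2,q^2)\|\le Cn$. Thus $\Gamma\le C\sqrt n$.

STEP 2 multiplies $\pi$ by
$$e+(1-\theta)^{-2}\left[-\theta^3(p^1q^2+p^2q^1)+\theta^4p^2q^2\right].$$
It therefore moves $\pi$ by at most $\frac98\cdot\frac{16}9(4^{-3}+4^{-4})<\frac18$ in norm.

In STEP 3 the right side of (4) is then at most $1/12$. So $\|(p,q)\|_\infty\le1/3$, and the new centring error $\|\pi pq\|$ is at most $1/24$.

Along either segment, each component of $y$ and $s$ changes by a factor in $[2/3,4/3]$, and $\mu$ by a factor in $[9/16,1]$. The components of $\pi$ start in $[3/4,5/4]$, so they stay in $[1/4,4]$. □

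## 3 Variation of the central path

All solutions have the same $x^*$ and the same $y^*_{vw}=(x_w^*-x_v^*)_+$. For each arc $i$ choose a solution maximizing $s_i$, and let $s^*$ be the average of these $n$ choices. Every solution $\tilde s$ then satisfies $\tilde s\le ns^*$.

For a feasible point put $\delta=x-x^*$. By (3),

$$\|\delta\|^2+s^Ty^*+y^Ts^*=y^Ts. \tag{5}$$

The problem is monotone and strictly feasible. Hence for each $t>0$ there is a unique feasible point with $ys=t^2e$, and it depends smoothly on $t$, see [6]. Except in Lemma 4, this section concerns that central point. A dot denotes $t\,d/dt$.

Put $a=y^*/y$ and $a'=s^*/s$, with sums $\sigma=e^Ta$ and $\sigma'=e^Ta'$. Then (5) becomes

$$\|\delta\|^2/t^2+\sigma+\sigma'=n. \tag{6}$$

At scale $t$ we split the arcs into $J=\{i:y_i^*>t\}$, $B=\{i:s_i^*>t\}$ and the remaining set $D$. Define
$$\chi=1_B-1_J,\qquad \hat y_i=t\,\frac{\max\{t,y_i^*\}}{\max\{t,s_i^*\}},\qquad \xi=\log(y/\hat y).$$
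The model $\hat y_i$ is constant on $J$, linear in $t$ on $D$, and quadratic on $B$. The deviation $\xi$ is continuous and piecewise smooth, and

$$\dot y/y=e+\chi+\dot\xi,\qquad \dot s/s=e-\chi-\dot\xi. \tag{7}$$

Our aim is to bound the integral of $\|\dot\xi\|^2$ independently of $z$. We start with a bound on $\xi$.

**Lemma 3** *For $t\le1$, $\|\xi\|_\infty\le\log(3n)$.*

*Proof.* We have $y_{vw}=(x_w-x_v)_++\min\{y_{vw},y_{wv}\}$. The minimum is at most $t^2$, since one of $s_{vw},s_{wv}$ is at least 1. With (6) this gives $y_i\le y_i^*+2nt$.

The flow $s-s^*$ has net inflow $\delta$. Decompose it into paths and cycles that agree with it in sign. The paths carry a total of $\|\delta\|_1/2\le nt$. Let $\tilde s$ be $s^*$ plus the cycles. It lies between $s^*$ and $s$, so it is nonnegative. Adding cycles changes neither (2) nor the product with $y^*$, so $\tilde s$ is a solution. Hence $s_i\le n(s_i^*+t)$.

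Also $y\ge y^*/n$ and $s\ge s^*/n$ by (6). Thus $y_i/y_i^*\in[1/n,3n]$ on $J$ and $s_i/s_i^*\in[1/n,2n]$ on $B$, while $y_i,s_i\le3nt$ on $D$. The claim follows from $y_is_i=t^2$. □

**Analysis of the level sets.** The next lemma limits the flow that can cross a level line of $x^*$. Its proof is a weighted energy estimate, in the manner of De Giorgi and Agmon.

**Lemma 4** *Let $(x,y,s)$ be any feasible point with $ys\le t^2e$. Then the following holds.*

*(i) $\|\delta\|_\infty\le Ct\sqrt{\log n}$.*

*(ii) Let $U=\{v:x_v^*>h\}$ and $d_v=|x_v^*-h|$. Let $m_+(\rho)$ and $m_-(\rho)$ count the vertices with $d_v\le\rho$ inside and outside $U$. Let $\Phi$ be the sum of $s_{uv}$ over the arcs with $u\notin U$, $v\in U$ and $x_v-x_u\le t$. For every $\rho\ge t$,*

$$\Phi\le C\rho\left[\min\{m_+(\rho),m_-(\rho)\}+\sum_{v\in V}\exp\left(-c\,\frac{\max\{\rho,d_v\}^2}{t^2}\right)\right]. \tag{8}$$

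*Proof.* Fix a level $\lambda$ and let $\zeta(r)=\exp(-r_+^2/16)$. For $v\in U$ put $r_v=(x_v-\lambda)/t$ and $\Delta_v=(x_v^*-\lambda)/t$. For $v\notin U$ use the opposite signs. For $v\in U$,
$$t(r_v-\Delta_v)=\delta_v=\sum_{u\sim v}(s_{uv}-s^*_{uv}).$$
Multiply by $\zeta(r_v)$ and sum over $U$.

An arc $uv$ entering $U$ has $s_{uv}^*=0$ and contributes $s_{uv}\zeta(r_v)$. An edge $\{v,w\}\subset U$ with $x_v\le x_w$ satisfies $s_{vw}(x_w-x_v)\le t^2$. It contributes
$$(s_{vw}-s_{vw}^*)\big(\zeta(r_w)-\zeta(r_v)\big)\ \ge\ -t\sup_{r\ge r_v}|\zeta'(r)|\ \ge\ -\frac t8\big((r_v)_++4\big)\zeta(r_v).$$
Since degrees are at most 4,

$$\sum_{uv\text{ entering }U}s_{uv}\zeta(r_v)\le t\sum_{v\in U}\zeta(r_v)\left(\tfrac32(r_v)_++2-\Delta_v\right). \tag{9}$$

Changing the signs of $x$ and $z$ and reversing all arcs preserves (2). So (9) also holds with $\zeta(r_u)$ on the left and the sum over $V\setminus U$ on the right. Maximizing over $r_v$ shows that each summand on the right is at most $C\exp(-c\Delta_v^2)$ if $\Delta_v\ge0$, and at most $C+|\Delta_v|$ otherwise.

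To prove (i), suppose that $\delta_w=-Rt<0$. Take $U=\{v:x_v^*\ge x_w^*\}$ and $\lambda=x_w$. Then $\Delta_v\ge R$ on $U$, and the summand of $w$ equals $2-R$. So (9) gives $0\le2-R+Cm\exp(-cR^2)$, whence $R\le C\sqrt{\log n}$. The case $\delta_w>0$ is symmetric.

For (ii), an arc counted in $\Phi$ has $r_u+r_v\le1$, so $\zeta(r_u)+\zeta(r_v)\ge1/2$. Thus $\Phi$ is at most twice the sum of the right sides of the two versions of (9). By symmetry assume $m_+(\rho)\le m_-(\rho)$, and take $\lambda=h+\rho/2$. A vertex of $U$ with $d_v\le\rho$ has $t\Delta_v\ge-\rho/2$ and contributes at most $C\rho$. Every other vertex has $t\Delta_v\ge\frac12\max\{\rho,d_v\}$. This yields (8). □

On the central path, $a_i$ is large when a jump of $x^*$ is compressed in $x$. We now show that the total compression, over all scales, is small.

**Lemma 5** *The central path satisfies*
$$\sum_i\int_0^1\big(a_i-1_J(i)\big)_+\frac{dt}t\le Cn\log n .$$

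*Proof.* Only arcs $i=uv$ with $y_i^*>0$ contribute. Call such an arc *short* at $t$ if $x_v-x_u\le t$.

By Lemma 4(i), $\|\delta\|_\infty\le Rt$ with $R=C\sqrt{\log n}\ge1$. An arc that is not short has $y_i\ge\max\{t,\,y_i^*-2Rt\}$. For $t\ge y_i^*/(4R)$ we use $a_i\le y_i^*/t$. For smaller $t$ we have $i\in J$ and $a_i-1\le4Rt/y_i^*$. So the times at which $i$ is not short contribute at most $4R+1$.

For the short arcs, sort the values of $x^*$ as $h_1\le\dots\le h_m$. When $h_j<h_{j+1}$, let $\Phi_j(t)$ be the flux of Lemma 4(ii) at $h=(h_j+h_{j+1})/2$. Since $a_i=s_iy_i^*/t^2$,
$$\sum_{i\text{ short}}a_i=t^{-2}\sum_j(h_{j+1}-h_j)\Phi_j(t).$$
We claim that

$$\int_0^\infty\Phi_j(t)\frac{dt}{t^3}\le C\sum_{i\le j<i'}\frac1{(i'-i)(h_{i'}-h_i)}, \tag{10}$$

where $i,i'$ now denote ranks. Multiply (10) by $h_{j+1}-h_j$ and sum over $j$. The gaps telescope, leaving at most $C\sum_{i<i'}1/(i'-i)\le Cm\log m$. It therefore suffices to prove (10).

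Fix $j$. For $k\in\mathbb Z$, let $\underline m_k$ and $\overline m_k$ be the minimum and the sum of $m_+(2^k)$ and $m_-(2^k)$. With a large constant $C_1$, define
$$W_k=\sum_{l\ge0}4^{-l}\underline m_{k+l}>0,\qquad t_k^{-2}=C_1\sum_{l\ge0}4^{-k-l}\log\left(3+\frac{\overline m_{k+l}}{W_k}\right).$$

Let $t\le t_k$, and apply (8) with $\rho=2^k\ge t$. Group the vertices by the least $l\ge0$ with $d_v\le2^{k+l}$. In group $l$, the exponent in (8) has absolute value at least
$$c\,4^{k+l-1}t^{-2}\ge4^l+\log(3+\overline m_{k+l}/W_k).$$
The sum in (8) is thus at most $W_k\sum_l\exp(-4^l)\le W_k$. Hence $\Phi_j(t)\le C2^kW_k$ for $t\le t_k$.

We have $t_k\to0$ as $k\to-\infty$ and $t_k\to\infty$ as $k\to\infty$. So every $t>0$ lies in some interval $(t_k,t_{k+1}]$. Put $\phi(W,M)=W\log(3+M/W)$, with $\phi(0,M)=0$. Since $W_{k+1}\le4W_k$,
$$\int_0^\infty\Phi_j\frac{dt}{t^3}\le C\sum_k2^kW_kt_k^{-2}\le C\sum_k\sum_{l\ge0}2^{-k}4^{-l}\phi(W_k,\overline m_{k+l}).$$

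The function $\phi$ is nondecreasing in both arguments. It is concave, hence subadditive, in the first, and $\phi(4^{-l'}W,M)\le C3^{-l'}\phi(W,M)$. Writing $\phi_k=\phi(\underline m_k,\overline m_k)$, we get
$$\phi(W_k,\overline m_{k+l})\le C\sum_{l'\ge0}3^{-l'}\phi_{k+l+l'} .$$
The integral is therefore at most $C\sum_k2^{-k}\phi_k$.

Finally, for integers $1\le M\le M'$,
$$\sum_{l=1}^{M}\sum_{l'=1}^{M'}\frac1{l+l'}\ge M\log\left(1+\frac{M'}{2M}\right)\ge c\,\phi(M,M+M').$$
Thus $\phi_k\le C\sum1/(i'-i)$, summed over the pairs $i\le j<i'$ with $h_{i'}-h_i\le2^{k+1}$. Summing against $2^{-k}$ proves (10). □

**Proposition 6** *For every $z$, $\displaystyle\int_0^1\|\dot\xi\|^2\,\frac{dt}t\le Cn\log n$.*

*Proof.* Put $\omega=\chi+\dot\xi$. The space $\mathcal W$ of the central point contains $(e+\omega,e-\omega)$, by (7). It also contains $(e-a,e-a')$, which comes from $(y-y^*,s-s^*)$. Moreover $aa'=0$ and
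$$-\omega^Ta=\sigma+\dot\sigma,\qquad \omega^Ta'=\sigma'+\dot\sigma'.$$

Applied to the difference of the two pairs, (3) gives $(\omega+a)^T(a'-\omega)\ge0$, that is,
$$\|\omega\|^2\le\sigma+\sigma'+\dot\sigma+\dot\sigma'.$$
The symmetry in (3) gives $(e+\omega)^T(e-a')=(e-\omega)^T(e-a)$, that is,
$$\sigma'=\sigma+e^T\omega+\tfrac12(\dot\sigma-\dot\sigma').$$
Substitute this in the inequality and use $\sum_i(\chi_i^2-\chi_i)=2|J|$:
$$\|\dot\xi\|^2\le2(\sigma-|J|)+(e-2\chi)^T\dot\xi+\tfrac32\dot\sigma+\tfrac12\dot\sigma'.$$

Integrate against $dt/t$ over $[t',1]$. The first term gives at most $Cn\log n$, by Lemma 5. So does the second, by Lemma 3, because each $\chi_i$ changes at most once. The last two give at most $2n$, by (6). Now let $t'\to0$. □

## 4 Iteration complexity

The arcs close to changing class form the set
$$T=\{i:\ n^{-5}t\le y_i^*+s_i^*\le n^5t\}.$$
Each arc belongs to $T$ during an interval of $\log t$ of length at most $10\log n$. Put $\mathcal E(t)=1+\|\dot\xi\|+\sqrt{|T|}$. By Proposition 6,

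$$\int_0^1(\mathcal E-1)^2\frac{dt}t\le Cn\log n. \tag{11}$$

We shall see that $\mathcal E$ governs the stepsize. Equation (7) describes the first-order part of the predictor, and the next lemma supplies the second-order part.

**Lemma 7** *For $t<n^{-5}$, the space $\mathcal W$ of the central point contains a pair*
$$(\bar p,\bar q)=(1_B,1_J)+O(1+\sqrt{|T|}).$$

*Proof.* Put $\epsilon=t/n^4$. By (6), $y_i\le\epsilon$ on $B\setminus T$ and $s_i\le\epsilon$ on $J\setminus T$. Every edge has an arc with $s_i^*\ge1$, and this arc is in $B\setminus T$.

Let $E_B$ be the set of edges with both arcs in $B$, and $E_0$ the set of those with both arcs in $B\setminus T$. Let $I\subset\mathbb R$ be the union, over $\{v,w\}\in E_0$, of the intervals with ends $x_v,x_w$. Let $g_v$ be the measure of $I\cap(-\infty,x_v]$. Then $0\le g_v\le n\epsilon$. Also $g_w-g_v$ lies between $0$ and $x_w-x_v$, and equals $x_w-x_v$ on $E_0$.

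We construct $(d_y,d_s)\in\mathcal V$. Let the flow $d_s$ equal $s_i$ on each arc $i\in J\setminus T$, and vanish on the other edges outside $E_B$. Complete it on a spanning forest of $(V,E_B)$, so that its net inflow $d_x$ differs from $g$ by a constant on each component. All entries of $d_s$ and $d_x$ are then $O(n^2\epsilon)$.

On the arcs of $E_B$ put
$$d_{y,vw}=\min\{y_{vw},y_{wv}\}+(g_w-g_v)_+.$$
Any other edge has $wv\in B\setminus T$ and $vw\notin B$. There put
$$d_{y,wv}=y_{wv},\qquad d_{y,vw}=y_{wv}+d_{x,w}-d_{x,v}.$$

Take $(\bar p,\bar q)=(d_y/y,d_s/s)$. On $B$ we have $\bar p_i\in[0,1]$, with $\bar p_i=1$ unless $i$ or its reverse is in $T$. On $J$ we have $\bar q_i=1$, except that $\bar q_i=0$ on $J\cap T$. By Lemma 3, $y_i\ge t/(3n)$ outside $B$ and $s_i\ge t/(3n)$ outside $J$. So all remaining entries of $\bar p$ and $\bar q$ are $O(1/n)$. □

**Lemma 8** *If an iteration of (SOPC) goes from $\mu=t_0^2$ to $\mu=t_1^2$, with $t_0<n^{-5}$, then*
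$$\int_{t_1}^{t_0}\mathcal E(t)\frac{dt}t\ge c .$$

*Proof.* We may assume that the integral is at most 1. Let $(\tilde y,\tilde s)$ be the iterate, and $\pi=\tilde y\tilde s/t_0^2$.

We first compare the iterate with the central point at $t_0$. Put $\alpha=\tilde y/y(t_0)$ and $\alpha'=\tilde s/s(t_0)$. Then $\alpha\alpha'=\pi$, and (3) gives $(\alpha-e)^T(\alpha'-e)\ge0$. Equivalently,
$$\|\sqrt\alpha-\sqrt{\alpha'}\|\le\|\sqrt\pi-e\|,$$
and the right side is at most $1/8$. Hence $\log(\alpha/\alpha')$ and $\log(\alpha\alpha')$ have bounded norms, and so do $\log\alpha$ and $\log\alpha'$.

Fix $t\in[t_1,t_0]$ at which $\xi$ is differentiable, and put $\varrho=t/t_0\in[3/4,1]$. From now on $\chi,J,B,D,T,\mathcal E$ refer to $t$. Our assumption gives $\|\xi(t)-\xi(t_0)\|\le1$. Only arcs of $T$ can change class between $t$ and $t_0$. So the ratios below have bounded components and satisfy
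$$y(t)/\tilde y=\varrho^{\,e+\chi}+O(\mathcal E),\qquad s(t)/\tilde s=\varrho^{\,e-\chi}+O(\mathcal E).$$

By Lemma 7, the space $\mathcal W$ at $t$ contains a pair $(1_B,1_J)+O(\mathcal E)$. Subtracting twice this pair from (7), it also contains a pair $(1_D,1_D)+O(\mathcal E)$. Multiplication by the above ratios maps these into the space $\widetilde{\mathcal W}$ of the iterate. Their images are $\varrho^2(1_B,1_J)+O(\mathcal E)$ and $\varrho(1_D,1_D)+O(\mathcal E)$. Consequently $(1_B,1_J)$ and $(e+\chi,e-\chi)$ both lie within $C\mathcal E$ of $\widetilde{\mathcal W}$.

By (4) and linearity, any pair $(P,Q)$ satisfies
$$\|\operatorname{Newt}(f)-(P,Q)\|\le C\operatorname{dist}\big((P,Q),\widetilde{\mathcal W}\big)+C\|f-P-Q\|.$$
This gives in turn
$$(p^1,q^1)=(e+\chi,e-\chi)+O(\mathcal E),$$
$$e-p^1q^1=1_B+1_J+O(\mathcal E^2),\qquad (p^2,q^2)=(1_B,1_J)+O(\mathcal E^2).$$
The products $(e+\chi)1_J$, $(e-\chi)1_B$ and $1_B1_J$ vanish. Hence $\|p^1q^2+p^2q^1\|\le C\mathcal E^3$ and $\|p^2q^2\|\le C\mathcal E^4$.

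Thus $\Gamma\le C\mathcal E(t)$ for almost every $t\in[t_1,t_0]$. Since $\log(t_0/t_1)\ge\theta=1/(4\Gamma)$, the lemma follows. □

**Theorem 9** *Consider (1) with arbitrary data on a graph with $n$ arcs and degrees between 1 and 4. Let $L\ge1$. From any point centred at $\mu_0$, (SOPC) reaches $\mu\le2^{-L}\mu_0$ in at most*
$$C\left(\sqrt{nL\,\min\{L,\ \log(n+\mu_0)\}}+L\right)$$
*iterations.*

*Proof.* Lemma 2 gives $\theta\ge c/\sqrt n$, and so the bound $C\sqrt n\,L$. It also shows that the number of iterations starting with $\mu\ge n^{-10}$ is at most
$$C\sqrt n\min\{L,\log(n+\mu_0)\}\le C\sqrt{nL\log(n+\mu_0)}.$$
The other iterations cover an interval of $\log t$ of length at most $L$. By Lemma 8, their number is at most $C\int\mathcal E\,dt/t$ over that interval. The Cauchy–Schwarz inequality and (11) bound this by $C(L+\sqrt{Ln\log n})$. □

## 5 Lower bounds

In this section constants may depend on $\nu$ and $\beta$, and $t=\sqrt\mu$. We specify an instance by choosing $x^*$ and $s^*\ge0$, with $s^*_{vw}+s^*_{wv}=2$ and with $s^*_{vw}=0$ whenever $x_w^*>x_v^*$. The last equation of (2) then defines data $z$ for which they are optimal.

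### 5.1 Images that are slow to denoise

A *pattern* of size $K$ and height $\eta\in(0,N^{-4}]$ has three parts.

- The *snake* occupies columns $1,\dots,K$ of rows $0,2,\dots,4K-2$. Consecutive rows are joined by single pixels, alternately in column $K$ and in column 1. It is an induced path with $\ell=2K^2+2K-1$ pixels, numbered $1,\dots,\ell$ from row 0. Its connecting pixels $u_1,\dots,u_K$ in column $K$ are $2K+2$ steps apart.
- The *probe* $v_i$ is the right neighbour of $u_i$.
- The *plate* consists of the $4K^2$ pixels in rows $0,\dots,4K-1$ and columns $K+2,\dots,2K+1$. Its pixel next to $v_i$ is $w_i$.

Set $x^*=0$ on the snake, and $x^*=\eta$ on the probes and the plate. Set
$$s^*_{j,j+1}=0\ \text{ along the snake},\qquad s^*_{u_iv_i}=0,\qquad s^*_{w_iv_i}=K\eta,$$
and $s^*=1$ inside the plate.

An image may contain several pairwise nonadjacent patterns. The other pixels form the background, with $x^*=1$. We put $s^*=1$ inside the background and $s^*=0$ on the arcs entering it. Then $\|z\|_\infty\le5$.

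The barrier stretches the snake into a ramp with height of order $t$. As $t$ decreases, the pixels $u_i$ sink past the plate one after another, and the probes make each passage cost a fixed fraction of a step. The use of many barrier terms to drive the path past a few constraints is inspired by [5].

**Lemma 10** *There are constants $A>1$ and $K_0$ with the following property. Suppose the image contains a pattern with $K\ge K_0$ and $A\eta\le N^{-4}$. Then a trajectory in $\mathcal N_\nu^\beta$ that crosses the window $\eta/A\le t\le A\eta$ has at least $cK$ segments inside this window.*

*Proof.* We first derive estimates at any point of $\mathcal N_\nu^\beta$ with $t\le N^{-4}$. The constants in (13)–(18) do not depend on $A$. Note that $N^2\mu\le t/K^2$.

*Size of the error.* For $K_0$ large, $\beta\mu\le1$. The approximate equations (2) and $ys\le\mu e/\nu$ then show that $s$, $x$ and $y$ have bounded components. Let $f$ be the antisymmetric part of $s-s^*$. We have

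$$f_i=s_i-s_i^*+O(\mu),\qquad \delta_v=\sum_{u\sim v}f_{uv}+O(\mu). \tag{12}$$

For each edge,
$$f_{vw}(\delta_w-\delta_v)=O(\mu)-\sum_{i\in\{vw,wv\}}(s_i^*y_i+y_i^*s_i).$$
Multiply the balance equation in (12) by $\delta_v$ and sum over all pixels. This gives

$$\|\delta\|^2+y^Ts^*\le CN^2\mu\le Ct/K^2. \tag{13}$$

In particular, arcs entering the background have $y_i\ge1/2$, hence $f_i=O(\mu)$. They can be absorbed in the error term of (12). Repeating the summation over the pattern alone gives

$$\sum_{v\in\text{pattern}}\delta_v^2\le CK^2t^2,\qquad\sum_{v\in\text{pattern}}|\delta_v|\le CK^2t. \tag{14}$$

*The plate.* Let $X$ be the mean of $x$ on the plate. Since $s^*=1$ there, (13) shows that $x=X+O(t/K^2)$ at each of its pixels. Each probe sends it a flow $f_{v_iw_i}\le K\eta+O(\mu)$. By (14) and (12),

$$X\ge\eta-Ct,\qquad 4K^2(X-\eta)\le K^2\eta+CK^2\mu. \tag{15}$$

*The snake.* Sum (12) over its first $j$ pixels. Every arc leaving this set has $s^*=0$, so (14) gives $s_{j,j+1}\le CK^2t$. Hence $y_{j,j+1}\ge ct/K^2$. The backward arcs have $s^*=2$ and are controlled by (13). Therefore

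$$x_{j'}-x_j\ge\big(c(j'-j)-C\big)\,t/K^2\qquad(j\le j'). \tag{16}$$

The sum of $\delta$ over the pattern is $O(K^2\mu)$. By (14), the probes contribute at most $CK^{3/2}t$ to it. With (15), we obtain

$$\sum_{j=1}^\ell x_j\ge-K^2\eta-CK^{3/2}t. \tag{17}$$

*The passages.* Let $\kappa\in(0,1/2)$ and $(1-\kappa)\ell\le j\le(1-\kappa/2)\ell$. Using (16) before $j$ and (14) after $j$,

$$\sum_{j'=1}^\ell x_{j'}\le jx_j-cK^2t+Ct+C\sqrt\kappa\,K^2t. \tag{18}$$

Fix $\kappa$ small, then $A$ large, then $K_0$ large.

At $t=A\eta$, (17) and (18) give $x_j\ge ct$, while (15) gives $X\le2t/A+C\mu$. So $x_j>X$.

At $t=\eta/A$, apply (16) and (14) to the pixels after $j$. They give $x_j\le Ct/\sqrt\kappa$, while $X\ge(A-C)t$. So $x_j<X$.

This range of $j$ contains at least $cK$ of the pixels $u_i$. For each of them, the trajectory has a point in the window with $x_{u_i}=X$. We call it a *passage* of $i$.

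*The probes.* From now on we work inside the window, and constants may depend on $A$. The arcs $v_iu_i$ and $v_iw_i$ have $s^*\ge1$, so by (13),
$$y_{u_iv_i}=x_{v_i}-x_{u_i}+O(t/K^2),\qquad y_{w_iv_i}=x_{v_i}-X+O(t/K^2).$$
Positivity of the second quantity and (15) give $\delta_{v_i}\ge-Ct$. The balance at $v_i$ then yields
$$s_{u_iv_i}+s_{w_iv_i}\ge K\eta-Ct\ge K\eta/2.$$
So one of $y_{u_iv_i},y_{w_iv_i}$ is at most $C\eta/K$. Their sum $Y_i$ therefore satisfies

$$Y_i=|x_{u_i}-X|+O(\eta/K). \tag{19}$$

*Counting segments.* Take two points of one segment, both in the window, with components $(y,s)$ and $(y',s')$. Their midpoint is in $\mathcal N_\nu^\beta$, so $ys'\le4\nu^{-1}A^2\eta^2e$. Also $y's'\ge\nu A^{-2}\eta^2e$. Hence $y\le Cy'$.

Suppose the segment contains passages of both $i$ and $i'$. By (19), $Y_i\le C\eta/K$ at the passage of $i$, and hence also at the passage of $i'$. At the latter point, (16) and (19) give
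$$c\,|i-i'|\,\eta/K\le|x_{u_i}-x_{u_{i'}}|\le C\eta/K.$$
So a segment contains passages of only a bounded number of indices, and at least $cK$ segments meet the window. At most two of them extend beyond it, which is harmless for $K_0$ large. □

**Theorem 11** *For $\nu\in(0,1)$ and $\beta\ge0$ there are positive constants $c,N_0,L_0$ with the following property. Let $N\ge N_0$, $L\ge L_0$ and $0<\mu_1\le N^{-8}$. There is an $N\times N$ image with $\|z\|_\infty\le5$ on which every trajectory in $\mathcal N_\nu^\beta$ from $\mu\ge\mu_1$ to $\mu\le2^{-L}\mu_1$ has at least*
$$c\,(N\sqrt L+L)$$
*segments.*

*Proof.* Take $L_0=4\log_2(2A^2)$ and $N_0=5K_0$.

Suppose first that $L\le N^2$. Put
$$r=\min\left\{\lfloor\sqrt{L/L_0}\rfloor,\ \lfloor N/(5K_0)\rfloor\right\}\ge c\sqrt L,\qquad K=\lfloor N/(5r)\rfloor\ge K_0.$$
A pattern and its margin fit in a square of side $5K$. Place $r^2$ patterns in the image, with heights $\eta_k=\sqrt{\mu_1}\,(2A^2)^{-k}$ for $k=1,\dots,r^2$. Their windows are disjoint, and the trajectory crosses all of them. Lemma 10 gives at least $cr^2K\ge cN\sqrt L$ segments. This suffices because $N\sqrt L\ge L$.

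For $L>N^2$ it is enough to force $cL$ segments. We use the known slowdown in the absence of strict complementarity [9]. Take two adjacent pixels $v,w$ with $x^*=0$ and $s_{vw}^*=0$, and let all others be background. The arguments for (13) and (14) give $|\delta_v|,|\delta_w|\le Ct$, and then $y_{vw},s_{vw}\le Ct$. Hence $ct\le y_{vw}\le Ct$ whenever $\mu\le\mu_1$.

Consider a segment, or a part of one, from $\mu'\le\mu_1$ to $\mu''<\mu'$. Its point with weight $\sqrt{\mu''/\mu'}$ on the first end has $y_{vw}\le C\sqrt{\mu''}$ and $\mu\ge\sqrt{\mu'\mu''}$. Thus $\mu'\le C\mu''$, and $cL$ segments are needed. □

These images are degenerate, but the bound does not depend on exact degeneracy. A change of $z$ by at most $2^{-L}\mu_1$ per pixel is absorbed by replacing $\beta$ with $\beta+1$. So the bound holds on an open set of images.

### 5.2 The logarithmic factor

If the graph need not be planar, many plates can share one snake. They can then use its extreme part, where the error in Lemma 4(i) is attained.

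**Theorem 12** *Fix $\nu\in(0,1)$ and $\varepsilon\in(0,1/2)$. Let $n$ be large, $n^\varepsilon\le L\le n^{1-\varepsilon}$ and $0<\mu_1\le n^{-4}$. There is an instance of (1), on a graph with at most $n$ arcs and degrees at most 3, for which every trajectory in $\mathcal N_\nu^0$ from $\mu\ge\mu_1$ to $\mu\le2^{-L}\mu_1$ has at least $c\sqrt{nL\log n}$ segments. The constant $c$ depends on $\nu$ and $\varepsilon$.*

*Proof.* Let $A$ be a large constant and $L_0=4\log_2(2A^2)$. Put
$$R=\sqrt{\log n},\quad \ell=\lfloor n/10\rfloor,\quad P=\lfloor L/L_0\rfloor,\quad M=\lfloor\ell/P\rfloor,\quad K=\lfloor R\sqrt M\rfloor.$$
As $n\to\infty$, we have $M/K\to\infty$, $K/\log n\to\infty$ and $M+PK=o(\ell^{1-\varepsilon/4})$.

Take a snake of $\ell$ vertices, numbered in reverse, so that $x^*=0$ and $s^*_{j+1,j}=0$. For $k=1,\dots,P$, add a plate consisting of a path of $M$ vertices, of height $\eta_k=R\sqrt{\mu_1}(2A^2)^{-k}$. Give it $K$ probes, attached to distinct vertices of the plate and to the snake vertices
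$$u_i=k+\big\lceil\ell^{\,1-\varepsilon/4+\varepsilon i/(8K)}\big\rceil,\qquad i=1,\dots,K.$$
Consecutive ceilings differ by more than $P$, so all these vertices are distinct. Define $x^*$ and $s^*$ as in a pattern, except that $s^*_{w_iv_i}=M\eta_k/K$. There is no background. The graph has at most $8\ell$ arcs and degrees at most 3.

By Lemma 4(i) and (5), every point of $\mathcal N^0_\nu$ with $\mu\le\mu_1$ satisfies
$$\|\delta\|_\infty\le CRt,\qquad \|\delta\|^2+y^Ts^*\le Cnt^2\le Ct/n.$$

Consider the window $\eta_k/A\le Rt\le A\eta_k$. We bound the flow from the snake to the probes of plate $k'$. This flow equals the sum of $\delta$ over that plate and its probes.

- For $k'=k$, it is at most $C(M+K)Rt$.
- For $k'>k$, it is at most $M\eta_{k'}+CKRt$, and $\eta_{k'}\le2^{k-k'}Rt$.
- For $k'<k$, we have $\eta_{k'}\ge2ARt$. The arcs $u_iv_i$ then have $y\ge Rt$, so the flow is at most $CKt$.

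For $j\ge\ell^{1-\varepsilon/4}$, the balance on $\{1,\dots,j\}$ therefore gives $s_{j+1,j}\le C(j+M+PK)Rt\le CjRt$. It follows that

$$x_j-x_{j'}\ge c\,\frac tR\log\frac{j'}j-\frac{Ct}n\qquad(\ell^{1-\varepsilon/4}\le j\le j'), \tag{20}$$

with constants independent of $A$.

By (20) and the bound on $\|\delta\|$, we have $x_{\lceil\ell/2\rceil}\ge-Ct$. Using (20) again, the vertices $u_i$ attached to plate $k$ satisfy
$$cRt\le x_{u_i}\le CRt,\qquad |x_{u_i}-x_{u_{i'}}|\ge c\,|i-i'|\,Rt/K.$$
The mean $X$ of $x$ on this plate lies in $[\eta_k-CRt,\ 2\eta_k]$. For $A$ large, every $x_{u_i}$ is thus above $X$ at the start of the window and below $X$ at its end. All $K$ indices have a passage.

The balance at a probe gives
$$s_{u_iv_i}+s_{w_iv_i}\ge M\eta_k/K-CRt\ge M\eta_k/(2K).$$
With constants now depending on $A$, one of $y_{u_iv_i},y_{w_iv_i}$ is therefore at most
$$\frac{CKt^2}{M\eta_k}\le\frac{CK\eta_k}{MR^2}\le\frac{C\eta_k}K.$$
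So (19) holds with $\eta=\eta_k$. The counting argument of Lemma 10 gives $cK$ segments inside each of the $P$ disjoint windows. Finally, $PK\ge c\sqrt{nL\log n}$. □

## 6 Concluding remarks

By Lemma 2, (SOPC) generates a trajectory in $\mathcal N_\nu^\beta$ for every $\nu\le1/4$ and $\beta\ge0$. This includes all values of $\nu$ allowed in [10], so the upper and lower bounds refer to the same class of methods.

On the grid, in the range of Theorem 11, the two bounds agree up to constants when $L$ is bounded and when $L\ge N^2\log N$. In between they differ by a factor $O(\sqrt{\log N})$, which we have not removed. Theorem 12 shows that an upper bound without this factor would have to use more about the grid than its bounded degree.

Theorem 9 is proved for (SOPC) from a feasible start. Whether the first-order infeasible method (PCIP) attains a similar bound remains open.
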